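# Transfer Changes the Exponent: Near-Tight Dimension-Free Regret for Transferable Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A transferable contextual bandit learns a linear translation from a target domain to a source domain while it makes recommendations. The known guarantee grows with both context dimensions and has the same order in the horizon as learning without transfer. We ask how far it can be improved when the dimensions are unrestricted and only norms are bounded, with the translation bounded in Frobenius norm. Consider $K$ arms, $T\ge K$ rounds, contexts fixed in advance, independent noise, a known correspondence noise level $\sigma\le1$, and a known source coverage $\rho$. We prove that the minimax regret is

$$\sqrt{KT}+\sqrt\sigma\,K^{1/4}T^{3/4}+\frac{T^{2/3}}{[(\rho+1/K)(\rho+1)]^{1/6}}$$

up to logarithmic factors, and that a polynomial-time policy attains it. For fixed $K$, the exponent of $T$ without transfer is $3/4$. Accurate correspondences alone lower it to $2/3$ and no further. Together with a large source log, they lower it to $1/2$.

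## Introduction

A newly launched recommendation system has many features and little feedback. A related older system often has plenty of feedback, recorded in a different feature space. Liu et al. (2018) connect the two in the transferable contextual bandit (TCB). An unknown matrix translates target contexts into the source space, where one parameter determines the rewards of both domains. Each target observation is linked to a source observation, and this *correspondence* is a noisy measurement of the translation.

With target and source dimensions $d_{\rm tar}$ and $d_{\rm src}$, the explicit regret bound for TCB contains a term of order $d_{\rm tar}\sqrt{d_{\rm src}T}$. It is therefore informative only after $d_{\rm tar}^2d_{\rm src}$ rounds. For the app-to-article experiment of that paper this number is 45,000, while the horizon is 5,000. To describe the cold-start period, we look for guarantees that hold in every dimension.

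The TCB analysis already contains the assumption that makes this possible: the translation has bounded Frobenius norm. Translated contexts then lie in an ellipsoid with few long axes. The learner must find this ellipsoid from noisy correspondences, and it must keep its errors from being amplified when it fits rewards to estimated features.

This paper makes three contributions.

1. We prove a lower bound for all policies in terms of the horizon, the number of arms, the correspondence noise, and the source coverage (Theorem 2). We also give an instance on which TCB has linear regret (Proposition 1).
2. For contexts fixed in advance, independent noise, and known noise level and coverage, we match the lower bound up to logarithmic factors (Theorem 1). The policy, called the **L**ayered **T**ransfer **B**andit (LTB), explores the arms on which translation errors are amplified most.
3. For a fixed number of arms and no coverage assumption, we match the lower bound up to a constant, even with adaptive contexts (Theorem 3).

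## Related Work

We first discuss bandits without transfer, then work on side information, and finally the tools that we borrow.

Abe and Long (1999) and Abe, Biermann, and Long (2003) showed that $3/4$ is the optimal exponent for linear contextual bandits in unrestricted dimension. Our hard instances build on their orthogonal groups of arms. SquareCB (Foster and Rakhlin 2020) attains the same exponent through online regression. Kernel policies (Valko et al. 2013) benefit from spectral decay but need the kernel to be given. In finite dimension, Jin (2026) shows that adaptive contexts change the optimal dependence on $K$.

Vijayan et al. (2026) and Chandak et al. (2026) prove upper and lower bounds for linear bandits with offline data. Their logs lie in the target feature space, and their rates involve its dimension. Cai, Cai, and Li (2022) treat nonparametric transfer under covariate shift. The closest feedback model is that of Wang et al. (2023), where further features appear after the pull. There the reward depends on the realized features, and the bounds grow with the dimension. Errors in features are known to be amplified by least squares (Lattimore, Szepesvári, and Weisz 2020), and Guo, Xu, and Murphy (2023) correct for them by a measurement-error adjustment. To our knowledge, no earlier work gives the dimension-free rate with an unknown translation.

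We use layers to preserve independence (Auer 2002; Chu et al. 2011) and reward-independent sampling of uncertain arms (Zanette et al. 2021). We also use the standard potentials for gradient descent (Cesa-Bianchi, Long, and Warmuth 1996) and ridge regression (Vovk 2001; Azoury and Warmuth 2001).

## Methods

We define the model, explain how LTB exploits and explores, and then state the regret bounds.

Vector norms are Euclidean, and $\|v\|_W^2=v^\top Wv$. A variable $X$ is $s$-sub-Gaussian if $\mathbb Ee^{uX}\le e^{u^2s^2/2}$ for all real $u$. The symbol $\lesssim$ hides a universal constant.

An instance has a translation $U\in\mathbb R^{d_{\rm tar}\times d_{\rm src}}$, a reward parameter $\theta$, and target contexts $x_{t,a}$ for rounds $t\le T$ and arms $a\le K$. It also has source contexts $z_1,\dots,z_N$, which form the rows of $Z$. Put

$$\mu_{t,a}=U^\top x_{t,a},\qquad f_{t,a}=\mu_{t,a}^\top\theta .$$

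The policy first receives the source log $(z_i,\ z_i^\top\theta+\xi_i)_{i\le N}$. In round $t$ it sees the $K$ contexts, pulls an arm $a_t$, and observes a reward and a corresponding source context,

$$r_t=f_{t,a_t}+\epsilon_{t,a_t},\qquad y_t=\mu_{t,a_t}+\eta_{t,a_t}.$$

These are Eqs. 1 and 3 of Liu et al. (2018), with one correspondence per target observation, as in their analysis. The regret is $R(T)=\mathbb E\sum_t(\max_af_{t,a}-f_{t,a_t})$.

Let $T\ge K\ge2$, $\sigma\in[0,1]$ and $\rho\ge0$. The class $\mathcal C(T,K,\sigma,\rho)$ consists of all instances, of any dimensions, that satisfy the following conditions.

- **Norms.** $\|U\|_F$, $\|\theta\|$, $\|x_{t,a}\|$ and $\|z_i\|$ are at most 1.
- **Noise.** All contexts are fixed in advance. The variables $\xi_i$, $\epsilon_{t,a}$ and the vectors $\eta_{t,a}$ are mutually independent. Each $\xi_i$ and $\epsilon_{t,a}$ is 1-sub-Gaussian. Each coordinate of $\eta_{t,a}$ is $\sigma/\sqrt{d_{\rm src}}$-sub-Gaussian, and the coordinates may be dependent.
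- **Coverage.** $I+Z^\top Z\succeq\rho\sum_{t,a}\mu_{t,a}\mu_{t,a}^\top$.

Thus $\sigma$ bounds the root-mean-square length of the correspondence noise. In the notation of Liu et al., $\sigma=c_\eta\sqrt{d_{\rm src}/2}$. Coverage says that the log is worth $\rho$ source observations per candidate arm. It is no restriction when $\rho=0$.

The rate and the tuning parameters are

$$\bar R=\sqrt{KT}+\sqrt\sigma\,K^{1/4}T^{3/4}+T^{2/3}P^{-1/6},\qquad P=(\rho+1/K)(\rho+1),\tag{1}$$

$$\Delta=\bar R/T,\quad G=T\Delta^2,\quad\kappa=G/K,\quad\lambda=G(\rho+1/K+\Delta^2),\quad\Lambda=\log_2(T+N).$$

### Exploitation in LTB

LTB runs several copies of one estimator. A copy receives a part $(Z',r')$ of the source log and starts from

$$\hat U=0,\qquad W=\lambda I+Z'^\top Z',\qquad b=Z'^\top r',\qquad D=0 .$$

For a context $x$, let $\phi$ be the projection of $\hat U^\top x$ onto the unit ball. The predicted reward is $\hat f=\phi^\top W^{-1}b$.

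An observation $(x,r,y)$ is used for exactly one of two updates. The *translation update* is

$$\hat U\leftarrow\hat U+\kappa^{-1}x\,(y-\hat U^\top x)^\top.\tag{2}$$

The *reward update* is

$$W\leftarrow W+\phi\phi^\top,\qquad b\leftarrow b+r\phi,\qquad D\leftarrow D+(\phi-y)\phi^\top.\tag{3}$$

### Exploration in LTB

A prediction gives the past reward $r_s$ the weight $\phi_s^\top W^{-1}\phi$. It therefore inherits the same weighted sum of the past translation errors $\phi_s-\mu_s$. This sum can be much longer than any single error, and the usual width $\|\phi\|_{W^{-1}}$ does not measure it. Replacing each $\mu_s$ by its correspondence $y_s$ gives the observable estimate $DW^{-1}\phi$.

When a copy must pull an arm from a set $A$, it picks one of four modes uniformly at random.

| Mode | Arm pulled from $A$ | Update |
|---|---|---|
| 1 | uniformly random | Eq. 2 |
| 2 | uniformly random | Eq. 3 |
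| 3 | maximizer of $\lVert\phi\rVert_{W^{-1}}$ | Eq. 3 |
| 4 | maximizer of $\lVert DW^{-1}\phi\rVert$ | Eq. 3 |

Ties go to the smallest index. No mode looks at a reward. Rewards affect decisions only through the elimination step of Algorithm 1.

**Algorithm 1: Layered Transfer Bandit**

1. Set $\delta=\Lambda^2\Delta$. If $\delta>1/2$, play arbitrarily. Otherwise set $L=\lfloor\log_2(1/\delta)\rfloor$, $p_\ell=2^\ell\delta$ for $0\le\ell<L$, and $p_L=1-\sum_{\ell<L}p_\ell$.
2. Create copies $0,\dots,L-1$. Give each source observation to an independent, uniformly random copy.
3. In each round $t$:
   - Let $A_t^0$ contain all arms. For $\ell<L$, let $A_t^{\ell+1}$ contain the arms of $A_t^\ell$ whose prediction by copy $\ell$ is within $2^{-\ell}$ of its largest prediction on $A_t^\ell$.
   - Draw a layer $\ell_t$ from $(p_0,\dots,p_L)$, independently of everything else.
   - If $\ell_t<L$, let copy $\ell_t$ pull from $A_t^{\ell_t}$ and update itself. Otherwise pull any arm of $A_t^L$.

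After the log has been processed, a round takes $O(\Lambda K d_{\rm src}(d_{\rm tar}+d_{\rm src}))$ arithmetic operations.

### Regret Analysis

Lemma 1 says that one copy predicts all of its available arms well.

**Lemma 1.** *Take an instance of $\mathcal C(T,K,\sigma,\rho)$. Fix a set $\mathcal S$ of rounds, nonempty arm sets $(A_t)_{t\in\mathcal S}$, and a part of the log with*

$$\lambda I+Z'^\top Z'\succeq\rho'\sum_{t,a}\mu_{t,a}\mu_{t,a}^\top,\qquad\rho'=\frac{\rho}{36\Lambda^2}.\tag{4}$$

*A copy that pulls from $A_t$ in each round of $\mathcal S$, and predicts before it pulls, satisfies*

$$\mathbb E\sum_{t\in\mathcal S}\max_{a\in A_t}(\hat f_{t,a}-f_{t,a})^2\lesssim\Lambda^4G .$$

The layers turn this into a regret bound, and the next two theorems determine the minimax regret.

**Theorem 1.** *Given $T,K,\sigma,\rho$, LTB has $R(T)\lesssim\Lambda^3\bar R$ on every instance of $\mathcal C(T,K,\sigma,\rho)$.*

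**Theorem 2.** *For all $T\ge K\ge2$, $\sigma\in[0,1]$ and $\rho\ge0$, every policy has $R(T)\ge\bar R/243$ on some instance of $\mathcal C(T,K,\sigma,\rho)$. This instance has dimensions at most $KT$ and $N\le2(1+\rho)KT$, and every $y_t$ is one of its logged source contexts.*

The three terms of Eq. 1 have different causes. The first is the cost of learning the translation from exact correspondences. The second is the cost of their noise. No amount of source reward data removes either one. The third is the cost of learning $\theta$, and it is present even when $U$ is known. It has three regimes.

| Coverage | Order of the third term |
|---|---|
| $\rho\le1/K$ | $K^{1/6}T^{2/3}$ |
| $1/K\le\rho\le1$ | $\rho^{-1/6}T^{2/3}$ |
| $\rho\ge1$ | $\rho^{-1/3}T^{2/3}$ |

So the log starts to help once it is worth one observation per round. It helps at a faster rate once it is worth one per candidate arm.

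For fixed $K$, and up to logarithms, regret $T^{2/3}$ is possible exactly when $\sigma\lesssim T^{-1/6}$. Regret $\sqrt T$ is possible exactly when both $\sigma\lesssim T^{-1/2}$ and $\rho\gtrsim\sqrt T$.

If we give up the log and the sharp dependence on $K$, the assumptions on contexts and noise can be relaxed.

**Theorem 3.** *Assume the norm bounds and $\|y_t\|\le1$, and allow the contexts to depend on the past. Suppose that, given the past and the pulled context, the noises $\epsilon$ and $\eta$ have mean zero, $\mathbb E\epsilon^2\le1$, and $\mathbb E(\theta^\top\eta)^2\le\sigma^2$. A polynomial-time policy that knows $T$ and $\sigma$ and uses no source rewards has*

$$R(T)\lesssim\sqrt K\,\big(T^{2/3}+\sqrt\sigma\,T^{3/4}\big).$$

The instances of Theorem 2 with $\rho=0$ satisfy these assumptions. Hence Theorem 3 is optimal up to a constant for fixed $K$ and $\sigma\le1$. If the coordinates of $\eta$ are independent and $c_\eta/\sqrt2$-sub-Gaussian, it applies with $\sigma=c_\eta/\sqrt2$ in every dimension.

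Theorem 2 is proved in the next section. The other proofs are in the supplementary material below.

## Hard Instances

We give one construction for each term of Eq. 1, followed by an instance for TCB itself.

The three constructions share a layout. There are $m\le T$ groups, and each is displayed in $n$ rounds, where $T/2\le mn\le T$. In group $i$, arms $a=1,\dots,j$ have the basis vectors $e_{i,a}\in\mathbb R^{mj}$ as contexts, with $2\le j\le K$. All other arms, including those in leftover rounds, have context 0.

A hidden vector $v\in\{1,\dots,j\}^m$ gives arm $v_i$ of group $i$ the mean reward $g$. Every other arm has mean 0. We also use the *null* value $v_i=0$, under which no arm of group $i$ is raised. Reward noise in both domains is $\mathcal N(0,1/2)$, so shifting one mean by $g$ costs KL divergence $g^2$. A correspondence always points to the first log entry with the given context, so its index reveals nothing further.

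The next lemma is the change of measure of Auer et al. (2002), applied to each group.

**Lemma 2.** *Suppose that changing $v_i$ from $0$ to $a$ affects only the source log and the feedback of arm $a$ in group $i$. Suppose that the KL divergence from the null is at most $c_0$ for the log and at most $c_1$ for each pull of that arm. If $c_0+c_1n/j\le1/8$, then every policy has $R(T)\ge Tg/8$ for some $v$.*

*Proof.* Fix all entries of $v$ except $v_i$. Let $\mathbb E_a$ refer to $v_i=a$, and let $n_a$ count the pulls of arm $a$ in group $i$. The chain rule and Pinsker's inequality give

$$\mathbb E_an_a\le\mathbb E_0n_a+n\sqrt{(c_0+c_1\mathbb E_0n_a)/2}.$$

Since $\sum_an_a\le n$, concavity bounds the average over $a\le j$ by $n/j+n/4\le3n/4$. For uniformly random $v$, each group therefore contributes regret at least $gn/4$. ∎

### Learning the Translation

Take $d_{\rm src}=1$, $\theta=1$, $j=K$, and $U=g\sum_ie_{i,v_i}$, omitting null entries. The norm bound holds if $mg^2\le1$. The log contains the two possible values of $y_t$ and $\lceil\rho T\rceil$ copies of the context 1. Its law does not depend on $v$. Coverage holds because $\sum_{t,a}\mu_{t,a}^2\le T$.

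**First term.** Let $\eta=0$, so that $y_t\in\{0,g\}$. Take $n=\lfloor K/2\rfloor$, $m=\lfloor T/n\rfloor$, and $g=m^{-1/2}$.

The run with $v_i=a$ can be coupled to agree with the run with $v_i=0$ until arm $a$ of group $i$ is pulled. The null run pulls at most $n\le K/2$ arms of that group. For uniformly random $v_i$, the raised arm is therefore never pulled with probability at least $1/2$. The average regret is at least

$$\tfrac12mng=\tfrac12\sqrt{n\cdot mn}\ge\tfrac12\sqrt{KT/6}\ge\sqrt{KT}/5 .$$

**Second term.** We may assume $\sigma^2\ge K/T$, since otherwise the first term is larger. Put

$$u=(\sigma^2K/T)^{1/4}\le\sigma,\qquad m=\lceil u^{-2}\rceil,\qquad n=\lfloor T/m\rfloor,\qquad g=u/4 .$$

Then $1\le u^{-2}\le T/K$, so $m\le T$ and $mg^2\le1$. Let $y_t\in\{-\sigma,\sigma\}$ have mean $\mu_{t,a_t}$. Its noise is $\sigma$-sub-Gaussian by Hoeffding's lemma.

Here $c_0=0$, and one pull has divergence

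$$g^2-\tfrac12\log(1-g^2/\sigma^2)\le2g^2/\sigma^2=:c_1 .$$

Since $n\le Tu^2$, we have $c_1n/K\le Tu^4/(8\sigma^2K)=1/8$. Lemma 2 gives regret at least $\sqrt\sigma K^{1/4}T^{3/4}/32$.

### Learning the Reward Parameter

**Third term.** We may assume $T\ge K^3P$, since otherwise the first term is larger. Put

$$j=\min\{K,\lfloor1/\rho\rfloor+2\},\qquad s=\frac{\rho+1/j}{j},\qquad m=\lceil(Ts)^{1/3}\rceil,\qquad n=\lfloor T/m\rfloor,$$

with $j=K$ when $\rho=0$. We have $1/j\le\max\{\rho,1/K\}$ and $\rho j\le1+2\rho$. Hence

$$s^2j^3=(\rho+1/j)(\rho j+1)\le4P.\tag{5}$$

Since $P\ge1/K$, we have $T\ge K^2$, and so $Ts\ge T/j^2\ge1$. Eq. 5 also gives $s\le\sqrt P\le\sqrt T$. It follows that $m\le2(Ts)^{1/3}$ and $m\le T$.

Let both dimensions be $mj$, and take

$$U=\frac{I}{\sqrt{mj}},\qquad\eta=0,\qquad\theta=\frac1{4\sqrt m}\sum_ie_{i,v_i},\qquad g=\frac1{4m\sqrt j}.$$

The log contains the zero vector and $\lfloor\rho n\rfloor+1$ copies of each $e_{i,a}/\sqrt{mj}$. Coverage holds because each of these vectors occurs $n$ times among the $\mu_{t,a}$.

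Only rewards depend on $v$, so we can take $c_0=(\rho n+1)g^2$ and $c_1=g^2$. Then

$$c_0+\frac{c_1n}{j}\le g^2+\frac{Ts}{16m^3}\le\frac1{32}+\frac1{16}<\frac18 .$$

By Lemma 2 and Eq. 5, the regret is at least

$$\frac{T}{32m\sqrt j}\ge\frac{T^{2/3}}{64\,(s^2j^3)^{1/6}}\ge\frac{T^{2/3}P^{-1/6}}{81}.$$

The largest term of Eq. 1 is at least $\bar R/3$. Each construction has $mj\le KT$ and $N\le2(1+\rho)KT$. This proves Theorem 2. ∎

### The TCB Policy

**Proposition 1.** *Run Algorithm 1 of Liu et al. (2018) with any $\alpha_U,\beta>0$ and $\alpha_\theta,\gamma\ge0$. Every class $\mathcal C(T,K,\sigma,\rho)$ contains a noiseless instance, with $d_{\rm tar}=T+1$, on which its regret is $(T-1)/2$.*

*Proof.* Take $d_{\rm src}=1$, $\theta=1$ and $U=e_0$. The log contains $0$, $1/2$, and $\lceil\rho T\rceil$ copies of 1. Round 1 offers only zero contexts. Round $t\ge2$ offers $e_0/2$, a new basis vector $e_t$, and zeros.

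Until $e_0/2$ is pulled, all target rewards and correspondences are zero. Eqs. 5 and 6 of that paper then give $\hat U=0$ and $\hat\theta>0$, and its matrix $\mathbf A_\tau$ acts as the identity on unpulled coordinates. Its Eq. 9 scores each offered context $x$ as $\alpha_U\hat\theta\|x\|$. So TCB pulls $e_t$ in every round $t\ge2$ and loses $1/2$ each time. ∎

This is consistent with the dimension-dependent bound for TCB, which exceeds $T$ on this instance.

## Conclusions

We determined the dimension-free minimax regret of transferable contextual bandits up to logarithmic factors, for contexts fixed in advance, independent noise, and known $\sigma\le1$ and $\rho$. In this regime transfer changes the exponent of the horizon. Correspondences and source rewards reduce different terms, so neither can replace the other. The sharp dependence on $K$ for adaptive contexts, and adaptation to unknown $\sigma$ and $\rho$, are not settled here.

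## Supplementary Material

### Two Tools

An $s$-sub-Gaussian variable $X$ satisfies $\mathbb Ee^{X^2/(4s^2)}\le\sqrt2$. By convexity, $\mathbb Ee^{\|X\|^2/(4s^2)}\le\sqrt2$ also holds for a vector $X\in\mathbb R^d$ whose coordinates are $s/\sqrt d$-sub-Gaussian. For at most $K$ such variables or vectors, Jensen's inequality gives

$$\mathbb E\max_a\|X_a\|^2\le4s^2\log(\sqrt2K).\tag{6}$$

**Lemma 3.** *Let $W_0\succ0$, $W_{i+1}=W_i+\phi_i\phi_i^\top$ and $S_{i+1}=S_i+u_i\phi_i^\top$. Put $q_i=\|\phi_i\|^2_{W_i^{-1}}$, $h_i=S_iW_i^{-1}\phi_i$ and $F_i=\operatorname{tr}(S_iW_i^{-1}S_i^\top)$. Then*

$$\sum_i\frac{\|u_i-h_i\|^2}{1+q_i}\le F_0+\sum_i\|u_i\|^2.\tag{7}$$

*If all $q_i\le1$, the following also hold.*

*(a) If all $u_i=0$, then $\sum\|h_i\|^2\le2F_0$.*

*(b) If $S_0=0$, then $\sum\|h_i\|^2\le6\sum\|u_i\|^2$.*

*(c) If $S_0=0$ and, given the past and $\phi_i$, each $u_i$ has mean zero and $\mathbb E\|u_i\|^2\le\sigma^2$, then $\mathbb E\sum\|h_i\|^2\le2\sigma^2\,\mathbb E\sum q_i$.*

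*Proof.* The Sherman–Morrison formula gives

$$F_{i+1}-F_i=\frac{q_i\|u_i\|^2+2u_i^\top h_i-\|h_i\|^2}{1+q_i}=\|u_i\|^2-\frac{\|u_i-h_i\|^2}{1+q_i}.$$

Sum over $i$ and use $F_i\ge0$. The second expression gives Eq. 7 and (a). It also gives (b), because $\|h\|^2\le2\|u\|^2+2\|u-h\|^2$. Taking expectations of the first expression gives (c). ∎

### Proof of Lemma 1

Number the rounds of $\mathcal S$ from 0. A subscript $t$ on a state variable denotes its value before round $t$. We omit the arm index for the pulled arm. Let $\mathcal J$ be the set of rounds in modes 2–4.

For $h_{t,a}\ge0$, write $\mathsf M(h)=\mathbb E\sum_t\max_{a\in A_t}h_{t,a}$. If $h_{t,a}$ is determined before the mode of round $t$ is drawn, then

$$\mathsf M(h)\le4K\,\mathbb E\sum_{t\text{ in mode }i}h_t\qquad(i=1,2).\tag{8}$$

For the score maximized by mode 3 or mode 4, the same holds for that mode with $4$ in place of $4K$.

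**Step 0: parameters.** Let $w=\rho+1/K+\Delta^2$ and

$$\Gamma=\sqrt{\frac{T}{\lambda(1+\rho)}}+\frac G\lambda=\frac1{\Delta\sqrt{w(1+\rho)}}+\frac1w .$$

The three terms of Eq. 1 give, respectively, $G\ge K$, $K\sigma^2\le G\Delta^2$ and $T\Delta^3\ge P^{-1/2}$. Together with $w\ge\max\{1/K,\Delta^2\}$ and $w(1+\rho)\ge P$, these imply

$$\kappa,\lambda\ge1,\qquad\Gamma\le2\min\{G,\Delta^{-2}\},\qquad K\sigma^2\Gamma\le2G,\qquad\sigma^2T/\kappa\le G.\tag{9}$$

The definition of $\lambda$ gives

$$\lambda\min\{K,\Delta^{-2},1/\rho\}\le3G.\tag{10}$$

**Step 1: error decomposition.** Put $\nu_{t,a}=\phi_{t,a}-\mu_{t,a}$. With sums over $s\in\mathcal J$, $s<t$, and with $\xi'$ the noise in the copy's part of the log, define

$$H_t=\sum_s\eta_s\phi_s^\top,\qquad g_t=Z'^\top\xi'+\sum_s\epsilon_s\phi_s .$$

Then $D_t+H_t=\sum_s\nu_s\phi_s^\top$. Since $r_s=\phi_s^\top\theta-\nu_s^\top\theta+\epsilon_s$, we get

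$$b_t=W_t\theta-\lambda\theta-(D_t+H_t)^\top\theta+g_t .$$

Dropping the indices $(t,a)$, this yields

$$\hat f-f=\theta^\top\nu-\beta-\theta^\top\psi-\theta^\top\zeta+\omega,\tag{11}$$

where

$$\beta=\lambda\theta^\top W^{-1}\phi,\qquad\psi=DW^{-1}\phi,\qquad\zeta=HW^{-1}\phi,\qquad\omega=g^\top W^{-1}\phi .$$

We bound $\mathsf M$ of the square of each term.

**Step 2: translation error.** Condition on all modes and uniform draws. The mode-1 contexts $x_0,x_1,\dots$ are then fixed, and their noises are independent. Let $Q_i=I-x_ix_i^\top/\kappa$. Since $\kappa\ge1$, every vector $v$ satisfies

$$\|Q_iv\|^2\le\|v\|^2-(x_i^\top v)^2/\kappa.\tag{12}$$

After $i$ translation updates we have $\hat U-U=B_i+E_i$, where

$$B_0=-U,\quad B_{i+1}=Q_iB_i,\qquad E_0=0,\quad E_{i+1}=Q_iE_i+x_i\eta_i^\top/\kappa .$$

Applying Eq. 12 to each column of $B_i$ gives $\sum_i\|B_i^\top x_i\|^2\le\kappa\|U\|_F^2\le\kappa$. This holds for every outcome of the draws, so Eq. 8 gives $\mathsf M(\|B^\top x\|^2)\le4K\kappa=4G$.

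For $\|x\|\le1$, put $v_i=x$ and $v_k=Q_kv_{k+1}$ for $k<i$. Then $E_i^\top x=\sum_{k<i}c_k\eta_k$ with $c_k=x_k^\top v_{k+1}/\kappa$. Eq. 12 gives $\sum_kc_k^2\le1/\kappa$. Each coordinate of $E_i^\top x$ is therefore $\sigma/\sqrt{\kappa d_{\rm src}}$-sub-Gaussian. By Eqs. 6 and 9, $\mathsf M(\|E^\top x\|^2)\lesssim\Lambda\sigma^2T/\kappa\le\Lambda G$.

Projection onto the unit ball cannot increase the distance to $\mu_{t,a}$. Hence

$$\mathsf M(\|\nu\|^2)\lesssim\Lambda G.\tag{13}$$

**Step 3: widths.** Let $q_{t,a}=\|\phi_{t,a}\|^2_{W_t^{-1}}$, which is at most 1. We claim that

$$\mathsf M(q)\lesssim\Lambda\Gamma.\tag{14}$$

Any matrix $M$ whose rows are at most $T$ of the vectors $\mu_{t,a}$ has the form $XU$. Its singular values $s_i$ therefore satisfy

$$\sum_is_i\le\|X\|_F\|U\|_F\le\sqrt T .$$

First let $M$ have the rows $\mu_t$, $t\in\mathcal J$. We use $W_0\succeq\lambda I$, the inequality $\phi\phi^\top\preceq2\mu\mu^\top+2\nu\nu^\top$, and $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$ for $A,B\succeq0$. With $\log(1+s^2)\le s$, they give

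$$\sum_{\mathcal J}\log(1+q_t)\le\log\det\Big(I+\frac1\lambda\sum_{\mathcal J}\phi_t\phi_t^\top\Big)\le\sqrt{\frac{2T}\lambda}+\frac2\lambda\sum_{\mathcal J}\|\nu_t\|^2.\tag{15}$$

Since $q\le2\log(1+q)$ on $[0,1]$, mode 3 and Eq. 13 give $\mathsf M(q)\lesssim\sqrt{T/\lambda}+\Lambda G/\lambda$. This proves Eq. 14 for $\rho\le1$.

For $\rho>1$, use $q_{t,a}\le2\|\mu_{t,a}\|^2_{W_0^{-1}}+2\|\nu_{t,a}\|^2/\lambda$. Let $M$ contain, for each round, the vector $\mu_{t,a}$ that maximizes the first term. By Eq. 4, $W_0\succeq(\lambda I+\rho'M^\top M)/2$. Therefore

$$\sum_t\max_a\|\mu_{t,a}\|^2_{W_0^{-1}}\le\sum_i\frac{2s_i^2}{\lambda+\rho's_i^2}\le\frac{\sum_is_i}{\sqrt{\lambda\rho'}}\le6\Lambda\sqrt{\frac T{\lambda\rho}} .$$

With Eq. 13, this proves Eq. 14 in the remaining case.

**Step 4: reward noise.** The copy's pulls and features depend only on its own draws and on the correspondence noise. Conditional on these, $\omega_{t,a}$ is a fixed linear combination of independent 1-sub-Gaussian variables. Its squared coefficients sum to

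$$\phi^\top W^{-1}(W-\lambda I)W^{-1}\phi\le q .$$

Eqs. 6, 9 and 14 give $\mathsf M(\omega^2)\lesssim\Lambda\,\mathsf M(q)\lesssim\Lambda^2G$.

**Step 5: amplified translation error.** Apply Lemma 3(c) along $\mathcal J$ with $u=\eta$. It gives $\mathbb E\sum_{\mathcal J}\|\zeta_t\|^2\le2\sigma^2\mathsf M(q)$. By mode 2 and Eqs. 9 and 14,

$$\mathsf M(\|\zeta\|^2)\le8K\sigma^2\,\mathsf M(q)\lesssim\Lambda G .$$

Next apply Lemma 3(b) with $u=\nu$. It gives $\sum_{\mathcal J}\|\psi_t+\zeta_t\|^2\le6\sum_{\mathcal J}\|\nu_t\|^2$. Mode 4 maximizes $\|\psi\|$, so no factor $K$ is lost in passing to all arms:

$$\mathsf M(\|\psi\|^2)\le4\,\mathbb E\sum_{\mathcal J}\|\psi_t\|^2\le48\,\mathsf M(\|\nu\|^2)+8\,\mathsf M(\|\zeta\|^2)\lesssim\Lambda G .$$

**Step 6: regularization bias.** We bound $\mathsf M(\beta^2)$ in three ways.

First, Lemma 3(a) with $S_0=\lambda\theta^\top$ gives $\sum_{\mathcal J}\beta_t^2\le2\lambda$. By mode 2, $\mathsf M(\beta^2)\le8K\lambda$.

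Second, Cauchy–Schwarz gives $\beta^2\le\lambda q$. By Eqs. 9 and 14, $\mathsf M(\beta^2)\lesssim\Lambda\lambda\Delta^{-2}$.

Third, suppose $\rho>0$. Put $v_t=\lambda W_t^{-1}\theta$ and $F_t=\lambda^2\theta^\top W_t^{-1}\theta$. Then $\|v_t\|\le1$ and $\|v_0\|^2_{W_0}=F_0\le\lambda$. For $s\le t$,

$$\|v_s-v_t\|^2_{W_0}\le\|v_s-v_t\|^2_{W_s}=F_s-2F_t+v_t^\top W_sv_t\le F_s-F_t.\tag{16}$$

We now use the dyadic argument of Rademacher and Menshov. Let $k=\lceil\log_2T\rceil$, and let $t(i)$ be $t$ rounded down to a multiple of $2^i$. Then

$$v_t=v_0+\sum_{i<k}\big(v_{t(i)}-v_{t(i+1)}\big).$$

By Eq. 4, every vector $u$ satisfies $\sum_{t,a}(\mu_{t,a}^\top u)^2\le\|u\|^2_{W_0}/\rho'$. For fixed $i$, the nonzero increments come from disjoint time intervals. Apply the last inequality to the increment of each interval, and sum using Eq. 16. This gives

$$\sum_{t,a}\big(\mu_{t,a}^\top(v_{t(i)}-v_{t(i+1)})\big)^2\le\lambda/\rho' .$$

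The term $v_0$ obeys the same bound. By Cauchy–Schwarz, $\sum_{t,a}(\mu_{t,a}^\top v_t)^2\le(k+1)^2\lambda/\rho'$. Since $\beta=\mu^\top v+\nu^\top v$, Eq. 13 yields $\mathsf M(\beta^2)\lesssim\Lambda^4\lambda/\rho+\Lambda G$.

By Eq. 10, the best of the three bounds is $\lesssim\Lambda^4G$. Substituting Steps 2, 4, 5 and 6 into Eq. 11 proves the lemma. ∎

### Proof of Theorem 1

Regret is at most $2T$, so we may assume $\delta\le1/2$. Then $1\le L\le\Lambda$ and $2^{-L}\le2\delta$.

**Splitting the log.** We use the matrix Chernoff bound (Tropp 2012). Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $1/k$ and that their sum has mean $I$. Then the sum dominates $I/2$ except with probability $de^{-k/8}$.

Let $Z_\ell$ be the part of copy $\ell$, and put $k=\lceil17\Lambda\rceil$ and $V=kI+Z^\top Z/L$. Apply the bound to $V^{-1/2}(kI+Z_\ell^\top Z_\ell)V^{-1/2}$ on the span of the source contexts, counting $kI$ as $k$ summands. On the orthogonal complement this matrix is the identity. Except with probability $LNe^{-k/8}\le1/T$, every copy then has

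$$\lambda I+Z_\ell^\top Z_\ell\succeq\frac{kI+Z_\ell^\top Z_\ell}{k}\succeq\frac V{2k}\succeq\frac{I+Z^\top Z}{36\Lambda^2}.$$

Together with coverage, this is Eq. 4. A failure costs at most 2 in expected regret. From now on we fix a successful split.

**Applying Lemma 1.** Fix $\ell<L$. Condition on the whole sequence $(\ell_t)$, and on all noise and draws belonging to the rounds and log parts of copies below $\ell$. By induction over the layers, this determines every set $A_t^\ell$. The noise and draws of copy $\ell$ are independent of the conditioning. So Lemma 1 applies with $\mathcal S=\{t:\ell_t=\ell\}$.

Let $e_{t,\ell}$ be the largest absolute prediction error of copy $\ell$ on $A_t^\ell$. It is determined before $\ell_t$ is drawn. Therefore

$$p_\ell\,\mathbb E\sum_{t\le T}e_{t,\ell}^2=\mathbb E\sum_{t:\,\ell_t=\ell}e_{t,\ell}^2\lesssim\Lambda^4G.\tag{17}$$

**Cost of elimination.** Fix a round. Write $e=e_{t,\ell}$ and $h=2^{-\ell}$, and let $m_\ell$ be the best mean reward in $A_t^\ell$.

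If a best arm of $A_t^\ell$ is removed, then the arm with the largest prediction, which is kept, has mean at least $m_\ell+h-2e$. Since $2e\le h+e^2/h$, in every case

$$m_\ell-m_{\ell+1}\le e^2/h .$$

Also, every kept arm has mean at least $m_\ell-h-2e\ge m_\ell-2h-e^2/h$. Consequently, pulling any arm of $A_t^\ell$ has regret at most

$$4\cdot2^{-\ell}+\sum_{i<L}2^ie_{t,i}^2 .$$

This also holds for $\ell=0$, because gaps are at most 2. Summing over rounds and using Eq. 17,

$$R(T)\lesssim1+T\sum_{\ell\le L}p_\ell2^{-\ell}+\frac{L\Lambda^4G}{\delta}\lesssim LT\delta+\frac{L\Lambda^4G}\delta\lesssim\Lambda^3\bar R .\qquad∎$$

### Proof of Theorem 3

Set $\kappa=\lambda=T^{1/3}+\sigma\sqrt T$. Use one estimator with an empty log, and take $\phi=\hat U^\top x$ without projection. Apply both updates in every round, computing $\phi$ before either. Define $\nu$ and $q$ as before.

For a fixed vector $v$, Eq. 12 and the zero mean of $\eta_t$ give

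$$\mathbb E\|(\hat U_{t+1}-U)v\|^2\le\mathbb E\|(\hat U_t-U)v\|^2-\frac{\mathbb E(\nu_t^\top v)^2}{\lambda}+\frac{\mathbb E(\eta_t^\top v)^2}{\lambda^2}.$$

Sum over $t$, first for $v=\theta$ and then over an orthonormal basis. Since $\mathbb E\|\eta_t\|^2\le\mathbb E\|y_t\|^2\le1$, we obtain

$$\mathbb E\sum_t(\nu_t^\top\theta)^2\le\lambda+\sigma^2T/\lambda\le2\lambda,\qquad\mathbb E\sum_t\|\nu_t\|^2\le\lambda+T/\lambda .$$

Eq. 15 does not require $q_t\le1$, so

$$\mathbb E\sum_t\frac{q_t}{1+q_t}\le\mathbb E\sum_t\log(1+q_t)\le\sqrt{2T/\lambda}+2+2T/\lambda^2\lesssim\lambda .$$

Apply Eq. 7 with $S_0=-\lambda\theta^\top$ and $u_t=r_t-\phi_t^\top\theta=\epsilon_t-\nu_t^\top\theta$. Then $u_t-h_t=\epsilon_t+f_t-\hat f_t$. Taking expectations,

$$\mathbb E\sum_t\frac{(\hat f_t-f_t)^2}{1+q_t}\le\lambda+\mathbb E\sum_t(\nu_t^\top\theta)^2+\mathbb E\sum_t\frac{q_t}{1+q_t}\lesssim\lambda .$$

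Let $\tilde f$ be $\hat f/(1+q)$ clipped to $[-1,1]$. Since $|f|\le1$,

$$(\tilde f-f)^2\le\frac{2(\hat f-f)^2+2q}{1+q}.$$

Hence $\mathbb E\sum_t(\tilde f_t-f_t)^2\lesssim\lambda$, however the arms are chosen.

Finally, we use the inverse-gap weighting inequality (Abe and Long 1999; Foster and Rakhlin 2020). For $\tilde f\in[0,1]^K$ and $\gamma>0$, give each arm other than one maximizer the probability $1/(K+\gamma(\max\tilde f-\tilde f_a))$, and give that maximizer the rest. Then every $f\in[0,1]^K$ satisfies

$$\mathbb E_a[\max f-f_a]\le\frac{2K}\gamma+\frac\gamma4\,\mathbb E_a(\tilde f_a-f_a)^2 .$$

Pull by this rule after rescaling $[-1,1]$ to $[0,1]$, with $\gamma=\sqrt{KT/\lambda}$. This gives

$$R(T)\lesssim\sqrt{KT\lambda}\le\sqrt K\,\big(T^{2/3}+\sqrt\sigma\,T^{3/4}\big).\qquad∎$$
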